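\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_{\cD}}

\begin{document}

\begin{center}
{\Large\bf A short convergence proof for the rank-two relaxed parallel splitting version of the augmented Lagrangian method}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\medskip
\hrule
\medskip
{\small\noindent{\bf Abstract.}
For separable convex programs with any number of blocks, He, Ma, Xu and Yuan proved that a parallel splitting of the augmented Lagrangian method converges for every step size in $(0,2)$, once its relaxation step includes a rank-two correction. We give a short, self-contained proof of this theorem. The idea is to examine the excluded step size $2$. There the iteration is a proximal reflection composed with two linear isometries, so it is nonexpansive, and every smaller step size averages this map with the identity. The same observation gives the ergodic and point-wise $O(1/N)$ rates and the extension to inequality constraints, and it identifies the method as a relaxed Douglas--Rachford iteration. The coefficient matrices need not have full column rank, provided that the subproblems are solvable.\par}
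\medskip
\hrule

\section{Introduction}\label{sec:intro}

Consider the linearly constrained convex program
\begin{equation}\label{canonical}
\min\{\theta(x)\mid \cA x=b,\ x\in\cX\},
\end{equation}
whose Lagrangian function is $L(x,\lambda)=\theta(x)-\lambda^T(\cA x-b)$. For a penalty parameter $\beta>0$, the augmented Lagrangian method (ALM) of \cite{Hes,Pow}, in the relaxed form of \cite{GT}, is
\begin{equation}\label{ALM}
\left\{\begin{aligned}
x^{k+1}&\in\arg\min\{L(x,\lambda^k)+\tfrac{\beta}{2}\|\cA x-b\|^2\mid x\in\cX\},\\
\lambda^{k+1}&=\lambda^k-\alpha\beta(\cA x^{k+1}-b),
\end{aligned}\right.
\end{equation}
and it admits every step size $\alpha\in(0,2)$. We are concerned with the separable case
\begin{equation}\label{model}
\min\Big\{\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=b;\ x_i\in\cX_i,\ i=1,\ldots,p\Big\},
\end{equation}
where $\cX_i\subseteq\Re^{n_i}$ is nonempty and convex, $\theta_i:\cX_i\to\Re$ is convex, $A_i\in\Re^{m\times n_i}$ and $b\in\Re^m$. From now on, $x=(x_1;\ldots;x_p)$, $\theta(x)=\sum_i\theta_i(x_i)$, $\cA=[A_1\ \cdots\ A_p]$ and $\cX=\cX_1\times\cdots\times\cX_p$.

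Splitting the $x$-subproblem of \eqref{ALM} into $p$ smaller ones can destroy convergence. This happens for the Gauss--Seidel splitting when $p\ge3$ \cite{CHYY}, and for the parallel (Jacobian) splitting already when $p=2$ \cite{HHY}. The parallel scheme can be repaired by a relaxation step of size less than $2(1-\sqrt{p/(p+1)})$ \cite{HHY}, or by proximal terms whose weight grows linearly with $p$ \cite{DLPY,HXuY}. He, Ma, Xu and Yuan \cite{HMXY} found a repair with no condition that depends on $p$, in which a rank-two term is inserted in the relaxation step. Their main theorem \cite[Theorem 4.2]{HMXY} states that the resulting algorithm, recalled in \eqref{alg} below, converges for all $\alpha\in(0,2)$. They also obtained $O(1/N)$ rates.

The proof in \cite{HMXY} follows the prediction-correction framework described in \cite{HY}, and it has four stages.
\begin{enumerate}
\item[(a)] The output of the subproblems is shown to satisfy the variational inequality (VI) of the model, up to an error governed by a nonsymmetric matrix $\cQ$.
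\item[(b)] The correction matrix $\cM$ and a norm matrix $\cH$ are computed from $\cQ$, by the Sherman--Morrison--Woodbury formula and Kronecker products, so that $\cH\cM=\cQ$ and $\cQ^T+\cQ-\alpha\cM^T\cH\cM\succ0$.
\item[(c)] These relations turn the VI into a contraction inequality.
\item[(d)] A convergent subsequence of the subproblem solutions is extracted, using the full column rank of the $A_i$, and the limit is taken in the VI, using the continuity of $\theta$.
\end{enumerate}
The point-wise rate then needs a separate monotonicity argument. The shortest version of this route known to us is \cite[Theorems 3.1 and 3.2]{HXY}. It shortens (c), but it takes the outcome of (a) and (b) as its hypotheses and still passes to the limit in the VI.

Our aim is to replace these stages by one observation. With $\alpha=2$, an iteration of the algorithm is the map
\begin{equation}\label{idea}
R=(I-\cS)^{-1}\circ(2J-I)\circ(I+\cS),
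\end{equation}
where $J$ is a proximal map and $\cS$ is skew. The reflection $2J-I$ does not increase distances, and $(I+\cS)\xi$ and $(I-\cS)\xi$ have the same length by the Pythagorean theorem. If this common length is taken as the norm of $\xi$, then $R$ is nonexpansive. An iteration with step size $\alpha$ is $(1-\frac{\alpha}{2})I+\frac{\alpha}{2}R$, which is a proper average exactly when $0<\alpha<2$. Nonexpansiveness gives the contraction inequality, the continuity needed to identify the limit, and the monotonicity behind the point-wise rate. The only matrix product left to check is $(I-\cS)\cM=I$, and no limit is taken in a VI.

The tools are classical. Composing reflections is the idea of Lions and Mercier \cite{LM}, averaging a nonexpansive map goes back to Mann \cite{Mann} and Krasnosel'ski\u{\i} \cite{Kra}, and the skew part of the optimality conditions is split off in, e.g., \cite{BC,OV}. Our contribution is to show that the algorithm of \cite{HMXY} has the form \eqref{idea}, which to our knowledge has not been pointed out, and to draw a complete proof from it. No result of these papers is assumed.

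Section \ref{sec:prelim} contains one lemma and the notation, and Section \ref{sec:alg} recalls the algorithm. The main theorem is proved in Section \ref{sec:conv}. Sections \ref{sec:rate} and \ref{sec:ext} treat the rates and inequality constraints, and Section \ref{sec:concl} concludes. All references to the contents of \cite{HMXY} are to its arXiv version.

\section{Preliminaries}\label{sec:prelim}

For a symmetric positive definite matrix $\cD$, write $\ip{a}{c}=a^T\cD c$ and $\|a\|_{\cD}^2=\ip{a}{a}$. The following lemma is a form of two standard facts about proximal maps \cite{Mor}.

\begin{lemma}\label{lem:prox}
Let $\varphi$ be a real-valued convex function on a convex set $\Omega$, let $P$ be a matrix, and consider
\begin{equation}\label{prox}
\min\{\varphi(w)+\tfrac12\|Pw-z\|_{\cD}^2\mid w\in\Omega\}.
\end{equation}
A point $\tilde w\in\Omega$ is a solution if and only if
\begin{equation}\label{opt}
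\varphi(w)-\varphi(\tilde w)-\ip{Pw-P\tilde w}{z-P\tilde w}\ge0,\quad\forall\,w\in\Omega.
\end{equation}
If $\tilde w$ and $\tilde w'$ are solutions for $z$ and $z'$, respectively, then
\begin{equation}\label{reflect}
\|(2P\tilde w-z)-(2P\tilde w'-z')\|_{\cD}\le\|z-z'\|_{\cD}.
\end{equation}
In particular, $P\tilde w$ is determined by $z$.
\end{lemma}

\begin{proof}
Let $\Delta(w)$ be the left-hand side of \eqref{opt}. The objective at $w$ minus the objective at $\tilde w$ is $\Delta(w)+\frac12\|Pw-P\tilde w\|_{\cD}^2$, so \eqref{opt} is sufficient. Conversely, $\Delta$ is convex and $\Delta(\tilde w)=0$. Comparing a solution $\tilde w$ with $\tilde w+t(w-\tilde w)$, $0<t\le1$, thus gives $t\Delta(w)+\frac{t^2}{2}\|Pw-P\tilde w\|_{\cD}^2\ge0$. Divide by $t$ and let $t\to0$.

Next put $a=P\tilde w-P\tilde w'$ and $c=z-z'-a$. Adding \eqref{opt} at $w=\tilde w'$ to its counterpart for $\tilde w'$ at $w=\tilde w$ gives $\ip{a}{c}\ge0$. Hence $\|a-c\|_{\cD}\le\|a+c\|_{\cD}$, which is \eqref{reflect}.
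\end{proof}

\subsection{Matrices and their properties}

The algorithm acts on vectors $\xi=(u_1;\ldots;u_p;\lambda)$ with $p+1$ blocks in $\Re^m$. Define the matrices $\cD$ and $\cS$ by
\begin{equation}\label{DS}
\cD=\operatorname{diag}\big(\beta I_m,\ldots,\beta I_m,\tfrac1\beta I_m\big),\qquad
\cS\xi=\Big(\tfrac1\beta\lambda;\ \ldots;\ \tfrac1\beta\lambda;\ -\beta\sum_{i=1}^pu_i\Big).
\end{equation}
Since $\ip{\xi}{\cS\xi}=\sum_iu_i^T\lambda-\lambda^T\sum_iu_i=0$, we can define a Euclidean norm by
\begin{equation}\label{pyth}
\|\xi\|_{\cH}^2:=\|\xi\|_{\cD}^2+\|\cS\xi\|_{\cD}^2=\|(I+\cS)\xi\|_{\cD}^2=\|(I-\cS)\xi\|_{\cD}^2 .
\end{equation}
Written out, this is $\beta\sum_i\|u_i\|^2+\beta\|\sum_iu_i\|^2+\frac{p+1}{\beta}\|\lambda\|^2$, so the norm is the one used in \cite{HMXY}. The correction matrix of \cite{HMXY} is
\begin{equation}\label{M}
\cM=I-\frac1{p+1}
\begin{bmatrix}
I_m&\cdots&I_m&-\frac1\beta I_m\\
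\vdots&&\vdots&\vdots\\
I_m&\cdots&I_m&-\frac1\beta I_m\\
\beta I_m&\cdots&\beta I_m&pI_m
\end{bmatrix}.
\end{equation}

\begin{property}\label{prop:M}
The matrices in \eqref{DS} and \eqref{M} satisfy $(I-\cS)\cM=I$.
\end{property}

\begin{proof}
Put $\sigma=\sum_iu_i$ and $s=(\sigma-\lambda/\beta)/(p+1)$. Then
$$
\cM\xi=(u_1-s;\ldots;u_p-s;-\beta s),\qquad \cS\cM\xi=(-s;\ldots;-s;-\beta(\sigma-ps)),
$$
and the difference of these vectors is $(u_1;\ldots;u_p;\beta(\sigma-(p+1)s))=\xi$.
\end{proof}

\subsection{Variational inequality characterization}

For the model \eqref{model}, let $w=(x;\lambda)$ and
\begin{equation}\label{data}
\Omega=\cX\times\Re^m,\qquad \varphi(w)=\theta(x)-b^T\lambda,\qquad Pw=(A_1x_1;\ldots;A_px_p;\lambda).
\end{equation}
For $w,w'\in\Omega$, \eqref{DS} gives $\ip{Pw-Pw'}{\cS Pw'}=(\lambda')^T\cA x-\lambda^T\cA x'$, and so
\begin{equation}\label{gap}
L(x,\lambda')-L(x',\lambda)=\varphi(w)-\varphi(w')-\ip{Pw-Pw'}{\cS Pw'}.
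\end{equation}
A point $w^*\in\Omega$ is a saddle point of $L$ when $L(x,\lambda^*)\ge L(x^*,\lambda)$ for all $w\in\Omega$, that is, when
\begin{equation}\label{VI}
\varphi(w)-\varphi(w^*)-\ip{Pw-Pw^*}{\cS Pw^*}\ge0,\quad\forall\,w\in\Omega.
\end{equation}
Let $\Omega^*$ be the set of saddle points, and let $\Xi^*=\{Pw^*\mid w^*\in\Omega^*\}$.

\section{Algorithm and remarks}\label{sec:alg}

\subsection{Algorithm}

Fix $\beta>0$, $\alpha\in(0,2)$ and any $\xi^0\in\Re^{(p+1)m}$. From $\xi^k=(u_1^k;\ldots;u_p^k;\lambda^k)$, the algorithm of \cite{HMXY} computes
\begin{subequations}\label{alg}
\begin{align}
\tilde x_i^k&\in\arg\min\big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\tfrac\beta2\|A_ix_i-u_i^k\|^2\mid x_i\in\cX_i\big\},\quad i=1,\ldots,p,\label{alg-x}\\
\tilde\lambda^k&=\lambda^k-\beta\big(\textstyle\sum_{i=1}^pu_i^k-b\big),\label{alg-l}\\
\xi^{k+1}&=\xi^k-\alpha\cM(\xi^k-\tilde\xi^k),\label{alg-c}
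\end{align}
\end{subequations}
where $\tilde w^k=(\tilde x^k;\tilde\lambda^k)$ and $\tilde\xi^k=P\tilde w^k$. In \cite{HMXY} the block $u_i^k$ is written $A_ix_i^k$. We use a separate letter because \eqref{alg-c} can move it out of the range of $A_i$.

\medskip
\noindent{\bf Standing assumptions.} The function $L$ has a saddle point, and the subproblems \eqref{alg-x} are solvable for every input.

\medskip
The first assumption is used in \cite{HMXY} too, and convergence to a point of $\Xi^*$ is impossible without it. The second holds in the setting of \cite{HMXY}, where $\theta_i$ and $\cX_i$ are closed and $A_i$ has full column rank, because \eqref{alg-x} then minimizes a closed strongly convex function over a nonempty closed convex set.

With the data \eqref{data}, the variable $w=(x;\mu)$ and $z=(I+\cS)\xi^k$, the objective of \eqref{prox} is
$$
\sum_{i=1}^p\Big(\theta_i(x_i)+\frac\beta2\Big\|A_ix_i-u_i^k-\frac1\beta\lambda^k\Big\|^2\Big)
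+\Big(-b^T\mu+\frac1{2\beta}\Big\|\mu-\lambda^k+\beta\sum_{i=1}^pu_i^k\Big\|^2\Big).
$$
Minimizing it block by block gives \eqref{alg-x} and \eqref{alg-l}. These two steps therefore say exactly that
\begin{equation}\label{pred}
\tilde w^k\ \text{ solves \eqref{prox} with }\ z=(I+\cS)\xi^k .
\end{equation}

\subsection{Connection with other algorithms}

This subsection is not needed for the proofs. Let $J(z)=P\tilde w$ be the proximal map defined by \eqref{prox}, and put $y^k=(I-\cS)\xi^k$. Then $\xi^k=\cM y^k$ and $(I+\cS)\xi^k=2\cM y^k-y^k$, so \eqref{alg} becomes
$$
y^{k+1}=y^k+\alpha\big(J(2\cM y^k-y^k)-\cM y^k\big).
$$
By Property \ref{prop:M}, $\cM$ is the resolvent of the skew operator $-\cS$. The algorithm is thus the Douglas--Rachford method \cite{LM}, relaxed as in Eckstein and Bertsekas \cite{EB}. The underlying splitting is the primal-dual one used by O'Connor and Vandenberghe \cite{OV}, applied here in the variables $u_i=A_ix_i$. Related matrix corrections occur in the projection methods of He \cite{He94} and of Solodov and Tseng \cite{ST} for monotone affine VIs.

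\section{Convergence}\label{sec:conv}

For any input $\xi\in\Re^{(p+1)m}$, let $\tilde w$ be an output of \eqref{alg-x}--\eqref{alg-l} and put $\tilde\xi=P\tilde w$. By \eqref{pred} and Lemma \ref{lem:prox}, $\tilde\xi$ is determined by $\xi$. Define
\begin{equation}\label{R}
R(\xi)=\xi-2\cM(\xi-\tilde\xi),\qquad\text{so that}\qquad \xi^{k+1}=\big(1-\tfrac\alpha2\big)\xi^k+\tfrac\alpha2R(\xi^k).
\end{equation}

\begin{lemma}\label{lem:R}
The map $R$ is nonexpansive in the norm $\|\cdot\|_{\cH}$, and its set of fixed points is $\Xi^*$.
\end{lemma}

\begin{proof}
Let $z=(I+\cS)\xi$. Property \ref{prop:M} gives
\begin{equation}\label{factor}
(I-\cS)R(\xi)=(I-\cS)\xi-2(\xi-\tilde\xi)=2\tilde\xi-z,
\end{equation}
which is \eqref{idea}. For two inputs $\xi$ and $\xi'$ we obtain
$$
\|R(\xi)-R(\xi')\|_{\cH}\overset{\eqref{pyth}}{=}\|(2\tilde\xi-z)-(2\tilde\xi'-z')\|_{\cD}
\overset{\eqref{reflect}}{\le}\|z-z'\|_{\cD}\overset{\eqref{pyth}}{=}\|\xi-\xi'\|_{\cH}.
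$$
Since $\cM$ is invertible, $R(\xi)=\xi$ if and only if $\tilde\xi=\xi$. This means that $\xi=Pw^*$ for some $w^*$ that solves \eqref{prox} with $z=Pw^*+\cS Pw^*$. For this $z$, condition \eqref{opt} on $w^*$ is precisely \eqref{VI}.
\end{proof}

The main theorem of \cite{HMXY} and its contraction inequality now follow by averaging.

\begin{theorem}\label{thm:main}
For every $\beta>0$, $\alpha\in(0,2)$ and $\xi^0$, the iterates of \eqref{alg} satisfy
\begin{equation}\label{contract}
\|\xi^{k+1}-\xi^*\|_{\cH}^2\le\|\xi^k-\xi^*\|_{\cH}^2-\alpha(2-\alpha)\|\xi^k-\tilde\xi^k\|_{\cD}^2,\quad\forall\,\xi^*\in\Xi^*,
\end{equation}
and they converge to a point $\xi^\infty\in\Xi^*$.
\end{theorem}

\begin{proof}
Every Euclidean norm satisfies
\begin{equation}\label{convex}
\|(1-t)a+tc\|^2=(1-t)\|a\|^2+t\|c\|^2-t(1-t)\|a-c\|^2 .
\end{equation}
Moreover, $\|\xi^k-R(\xi^k)\|_{\cH}=2\|\xi^k-\tilde\xi^k\|_{\cD}$ by \eqref{pyth} and Property \ref{prop:M}. With $t=\alpha/2$, \eqref{R} therefore gives, for every $\xi$,
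\begin{equation}\label{average}
\|\xi^{k+1}-\xi\|_{\cH}^2=\big(1-\tfrac\alpha2\big)\|\xi^k-\xi\|_{\cH}^2+\tfrac\alpha2\|R(\xi^k)-\xi\|_{\cH}^2-\alpha(2-\alpha)\|\xi^k-\tilde\xi^k\|_{\cD}^2 .
\end{equation}
For $\xi^*\in\Xi^*$ we have $\|R(\xi^k)-\xi^*\|_{\cH}\le\|\xi^k-\xi^*\|_{\cH}$ by Lemma \ref{lem:R}, and \eqref{contract} follows.

By \eqref{contract}, $\{\xi^k\}$ is bounded and $\sum_k\|\xi^k-\tilde\xi^k\|_{\cD}^2<\infty$, so $\xi^k-R(\xi^k)\to0$. Let $\xi^\infty$ be a cluster point of $\{\xi^k\}$. As $R$ is continuous, $R(\xi^\infty)=\xi^\infty$, that is, $\xi^\infty\in\Xi^*$. By \eqref{contract} again, $\|\xi^k-\xi^\infty\|_{\cH}$ is nonincreasing. It tends to zero along a subsequence, and hence $\xi^k\to\xi^\infty$.
\end{proof}

\begin{remark}
The proof also gives $P\tilde w^k\to\xi^\infty$. If every $A_i$ has full column rank, then $P$ is injective, and $\tilde w^k$ itself converges to a saddle point.
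\end{remark}

\begin{remark}
The value $\alpha=2$ must be excluded. Take $\theta_i=0$, $\cX_i=\Re^m$, $A_i=I_m$ and $b=0$. Then $\tilde\xi=(I+\cS)\xi$, and $R$ is a linear isometry by \eqref{factor}. With $\alpha=2$, all steps have the same $\cH$-length $2\|\cS\xi^0\|_{\cD}$, which is positive if $\lambda^0\ne0$.
\end{remark}

\section{Convergence rate}\label{sec:rate}

Both rates of \cite{HMXY} follow from the same representation.

\subsection{Ergodic convergence rate}

\begin{theorem}\label{thm:erg}
For all $w=(x;\lambda)\in\Omega$ and $\xi=Pw$, the iterates of \eqref{alg} satisfy
\begin{equation}\label{onestep}
2\alpha\big(L(\tilde x^k,\lambda)-L(x,\tilde\lambda^k)\big)\le\|\xi^k-\xi\|_{\cH}^2-\|\xi^{k+1}-\xi\|_{\cH}^2-\alpha(2-\alpha)\|\xi^k-\tilde\xi^k\|_{\cD}^2 .
\end{equation}
Let $(x^*;\lambda^*)\in\Omega^*$, $\rho=\|\lambda^*\|+1$ and $C=\frac1{2\alpha}\max_{\|\lambda\|\le\rho}\|\xi^0-P(x^*;\lambda)\|_{\cH}^2$. Then the average $\bar x_N=\frac1{N+1}\sum_{k=0}^N\tilde x^k$ satisfies
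\begin{equation}\label{ergodic}
\|\cA\bar x_N-b\|\le\frac{C}{N+1},\qquad -\frac{\|\lambda^*\|\,C}{N+1}\le\theta(\bar x_N)-\theta(x^*)\le\frac{C}{N+1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $a=\tilde\xi^k-\xi$ and $c=(I+\cS)\xi^k-\tilde\xi^k-\cS\xi$. Then $a+c=(I+\cS)(\xi^k-\xi)$, and $a-c=(I-\cS)(R(\xi^k)-\xi)$ by \eqref{factor}. Using \eqref{gap}, \eqref{opt} and \eqref{pyth} in turn, we get
\begin{align*}
L(\tilde x^k,\lambda)-L(x,\tilde\lambda^k)&=\varphi(\tilde w^k)-\varphi(w)-\ip{a}{\cS\xi}\\
&\le\ip{a}{c}=\tfrac14\big(\|\xi^k-\xi\|_{\cH}^2-\|R(\xi^k)-\xi\|_{\cH}^2\big).
\end{align*}
Together with \eqref{average}, this proves \eqref{onestep}.

Let $v=b-\cA\bar x_N$. In \eqref{onestep} take $x=x^*$ and $\lambda=\rho v/\|v\|$ (or $\lambda=0$ if $v=0$), and note that $L(x^*,\tilde\lambda^k)\le L(x^*,\lambda^*)=\theta(x^*)$. Averaging over $k=0,\ldots,N$ and using the convexity of $L(\cdot,\lambda)$ gives
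$$
\theta(\bar x_N)-\theta(x^*)+\rho\|v\|\le\frac{C}{N+1}.
$$
On the other hand, $L(\bar x_N,\lambda^*)\ge\theta(x^*)$ gives $\theta(\bar x_N)-\theta(x^*)\ge-\|\lambda^*\|\,\|v\|$. Since $\rho-\|\lambda^*\|=1$, these two inequalities imply \eqref{ergodic}.
\end{proof}

\begin{remark}
Inequality \eqref{onestep} is the first assertion of \cite[Theorem 4.1]{HMXY}, written in terms of $L$. The proof of \cite[Theorem 5.1]{HMXY} applies it with a multiplier of norm one. That alone need not bound the residual, because $\theta(\bar x_N)-\theta(x^*)$ can be negative. Taking a radius $\rho>\|\lambda^*\|$ is the usual remedy; see \cite[Chapter 3]{Beck}.
\end{remark}

\subsection{Point-wise convergence rate}

\begin{theorem}\label{thm:point}
For the iterates of \eqref{alg}, the sequence $\|\xi^k-\xi^{k+1}\|_{\cH}$ is nonincreasing, and
\begin{equation}\label{pointwise}
\|\xi^N-\xi^{N+1}\|_{\cH}^2\le\frac{\alpha}{(2-\alpha)(N+1)}\|\xi^0-\xi^*\|_{\cH}^2,\quad\forall\,N\ge0,\ \xi^*\in\Xi^* .
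\end{equation}
\end{theorem}

\begin{proof}
The iteration map $(1-\frac\alpha2)I+\frac\alpha2R$ is nonexpansive, which gives the monotonicity. Since $\|\xi^k-\xi^{k+1}\|_{\cH}=\alpha\|\xi^k-\tilde\xi^k\|_{\cD}$, summing \eqref{contract} yields
$$
(N+1)\|\xi^N-\xi^{N+1}\|_{\cH}^2\le\sum_{k=0}^N\|\xi^k-\xi^{k+1}\|_{\cH}^2\le\frac{\alpha}{2-\alpha}\|\xi^0-\xi^*\|_{\cH}^2 ,
$$
which is \eqref{pointwise}.
\end{proof}

\begin{remark}
Apply \eqref{convex} with $t=\alpha/2$, $a=\xi^k-\xi^{k+1}$ and $c=R(\xi^k)-R(\xi^{k+1})$, and use $\|c\|_{\cH}\le\|a\|_{\cH}$. This gives the sharper monotonicity of \cite[Theorem 5.2]{HMXY}:
$$
\|\xi^{k+1}-\xi^{k+2}\|_{\cH}^2\le\|\xi^k-\xi^{k+1}\|_{\cH}^2-\alpha(2-\alpha)\|(\xi^k-\tilde\xi^k)-(\xi^{k+1}-\tilde\xi^{k+1})\|_{\cD}^2 .
$$
\end{remark}

\section{Extensions}\label{sec:ext}

When the constraint in \eqref{model} is $\sum_iA_ix_i\ge b$, the algorithm of \cite[Section 7]{HMXY} replaces \eqref{alg-l} by
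\begin{equation}\label{proj}
\tilde\lambda^k=\big[\lambda^k-\beta\big(\textstyle\sum_{i=1}^pu_i^k-b\big)\big]_+ ,
\end{equation}
where $[\,\cdot\,]_+$ is the componentwise positive part. Take $\Omega=\cX\times\Re^m_+$ in \eqref{data} and in the definition of a saddle point. The last block of \eqref{prox} is now minimized over $\Re^m_+$, and its minimizer is \eqref{proj}. So \eqref{pred} still holds, and the proofs of Lemma \ref{lem:R}, Theorem \ref{thm:main} and Theorem \ref{thm:point} apply unchanged.

Theorem \ref{thm:erg} holds with $\|[b-\cA\bar x_N]_+\|$ in place of $\|\cA\bar x_N-b\|$. In its proof, take $v=[b-\cA\bar x_N]_+$. The chosen multiplier $\lambda$ is then nonnegative, $\lambda^T(b-\cA\bar x_N)=\rho\|v\|$, and $(\lambda^*)^T(b-\cA\bar x_N)\le\|\lambda^*\|\,\|v\|$ because $\lambda^*\ge0$. These are the only properties of $v$ that were used.

\section{Conclusions}\label{sec:concl}

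The rank-two correction matrix of \cite{HMXY} is the resolvent of the skew operator that couples the primal and dual variables. As a result, the iteration with step size $2$ is nonexpansive, and the convergence theorem, both rates and the extension to inequality constraints follow by averaging. This also explains the range of step sizes: the weights $1-\alpha/2$ and $\alpha/2$ are both positive exactly when $\alpha\in(0,2)$, whatever the number of blocks.

\end{document}
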